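# When Sampling Noise Rescues Graph-Based Multi-Kernel Regression: A Sharp Threshold for Slowly Updated Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Online multi-kernel learning with graph feedback (OMKL-GF) samples a subset of kernels according to their weights, and then uses the weights again to combine the sampled kernels. The present paper asks when such a scheme has sub-linear regret. We consider square loss, exact importance weights, and data fixed in advance. There are $N$ kernels and $J$ selective nodes with $M\ge2$ draws each, all three numbers fixed. The weight learning rate $\eta$ and exploration rate $\eta_e$ satisfy $\eta_e\to0$, $\eta/\eta_e\to0$ and $\eta T\to\infty$.

If $\eta^2\eta_eT\to\infty$, we show that a suitably small kernel step size gives sub-linear regret for *every* convex combination of the sampled kernels. This condition is sharp. Suppose the random frequencies are linearly independent, and consider any Lipschitz combination rule whose expected coefficients are not a gradient field in the log-weights. Then some kernel step size at most $\eta\eta_e$ gives sub-linear regret if and only if $\eta^2\eta_eT\to\infty$. The rule of OMKL-GF is of this type unless $N=2$ or $(N,M,J)=(3,3,1)$.

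## 1. Introduction

Kernel methods are a standard tool for learning nonlinear functions from a data stream. Multi-kernel learning (MKL) avoids committing to one kernel by running a learner for each member of a dictionary. Random features (Rahimi & Recht, 2007) make each learner inexpensive, and the Raker algorithm (Shen et al., 2019) averages their predictions with exponential weights. Its cost per round, however, grows with the dictionary.

To lower this cost, OMKL-GF (Ghari & Shen, 2020) draws a bipartite graph at random and evaluates only the kernels adjacent to one selected node. A kernel with a large weight is more likely to be evaluated, and it also receives a larger coefficient once evaluated. The expected coefficients therefore differ from the exponential weights. With two kernels, one node and two draws, a kernel of normalized weight $p$ has expected coefficient $3p^2-2p^3$ in the absence of exploration.

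This raises a basic question: *when does it matter how the sampled kernels are combined?* For slowly updated kernel learners, the answer is governed by the quantity $\eta^2\eta_eT$, which does not appear in the usual analysis of exponential weights.

**Related works.** Ghari & Shen (2020) analyze the weights through the exponential-weights potential, and Ghari & Shen (2021) quote a rate of $O(T^{5/6})$. That potential does not account for the distortion above, and we do not rely on this analysis; see the discussion after Theorem 3. Exp3 (Auer et al., 2002), prediction with limited advice (Seldin et al., 2014; Saad & Blanchard, 2022) and bandit kernel selection (Li & Liao, 2022) use rules whose expected coefficients match the maintained distribution up to exploration. They attain better rates than those below, but do not cover distorted rules.

Random resampling or perturbation is known to make follow-the-leader consistent (Devroye et al., 2013; van Erven et al., 2014). The closest work is that of Li & Tewari (2018), who use anti-concentration of independent Bernoulli samples and also separate oblivious from adaptive opponents. Here the sampling law depends on the current weights, and that dependence produces the threshold. Potential-based strategies are classical (Hart & Mas-Colell, 2001). Soleymani et al. (2026) turn nonzero circulation of a deviation field into linear regret for gradient descent. Our lower bound also drives the learner around loops, but must do so without knowing its random position.

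**Contributions.** In the setting of Sections 2–4, we prove the following.

**c1)** One regret bound holds for every convex combination of the sampled kernels. It is sub-linear for a suitable kernel step size whenever $\eta^2\eta_eT\to\infty$.

**c2)** If $\eta^2\eta_eT$ is bounded, every Lipschitz non-gradient rule has linear worst-case regret for all kernel step sizes at most $\eta\eta_e$.

**c3)** The graph sizes for which the rule of OMKL-GF is a gradient are determined exactly.

**c4)** For non-gradient rules, the guarantee in c1) fails against adaptive data.

## 2. Problem Statement and Preliminaries

The samples $(\mathbf x_t,y_t)\in\mathbb R^d\times[-1,1]$, $t=1,\dots,T$, arrive sequentially, and the loss is $\mathcal L(a,y)=(a-y)^2$. Each of the $N\ge2$ kernels has a unit-norm random feature map
$$\mathbf z_n(\mathbf x)=D^{-1/2}\big[\sin(\boldsymbol\psi_{n,1}^\top\mathbf x),\dots,\sin(\boldsymbol\psi_{n,D}^\top\mathbf x),\cos(\boldsymbol\psi_{n,1}^\top\mathbf x),\dots,\cos(\boldsymbol\psi_{n,D}^\top\mathbf x)\big]^\top .$$
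The frequencies $\boldsymbol\psi_{n,i}$ are drawn once and then regarded as fixed. For predictions $\hat f_t$, the worst-case expected regret is
$$\mathcal R_T=\sup\Big\{\mathbb E\sum_{t=1}^T\mathcal L(\hat f_t,y_t)-\min_{n,\ \|\boldsymbol\theta\|\le1}\sum_{t=1}^T\mathcal L(\boldsymbol\theta^\top\mathbf z_n(\mathbf x_t),y_t)\Big\}.$$
The supremum is over data sequences fixed in advance. They may depend on the frequencies, but not on the sampled subsets.

## 3. Online MKL with Sampled Kernel Subsets

### 3.1. Graph-based kernel selection

Fix $J\ge1$ and $M\ge2$, and let $K=MJ$ be the total number of draws per round.

**Algorithm 1.** Initialize $w_{n,1}=1$ and $\boldsymbol\theta_{n,1}=\mathbf 0$. For $t=1,\dots,T$:

1. Set $p_{n,t}=w_{n,t}/\sum_mw_{m,t}$. For each node $j=1,\dots,J$, make $M$ independent draws with probabilities $(1-\eta_e^j)p_{n,t}+\eta_e^j/N$. Let $S^{(j)}$ be the set of kernels drawn, and let $u_j=\sum_{n\in S^{(j)}}w_{n,t}$.
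2. Select node $j$ with probability $(1-\eta_e)u_j/\sum_iu_i+\eta_e/J$, and set $S_t=S^{(j)}$.
3. Evaluate $f_{n,t}=\boldsymbol\theta_{n,t}^\top\mathbf z_n(\mathbf x_t)$ for $n\in S_t$. Predict $\hat f_t=\sum_n\omega_{n,t}f_{n,t}$, where $\omega_t$ is a probability vector supported on $S_t$.
4. Let $q_{n,t}$ be the probability that $n\in S_t$ given the past. Put $\chi_{n,t}=\mathbb 1\{n\in S_t\}/q_{n,t}$, $L_{n,t}=\mathcal L(f_{n,t},y_t)$ and $\ell_{n,t}=\chi_{n,t}L_{n,t}$. With $\Pi$ the projection onto the unit ball, update
$$w_{n,t+1}=w_{n,t}e^{-\eta\ell_{n,t}},\qquad \boldsymbol\theta_{n,t+1}=\Pi\big(\boldsymbol\theta_{n,t}-2\mu\chi_{n,t}(f_{n,t}-y_t)\mathbf z_n(\mathbf x_t)\big).$$

OMKL-GF uses the coefficients
$$\omega_{n,t}=\frac{w_{n,t}}{\sum_{m\in S_t}w_{m,t}},\qquad n\in S_t.\tag{1}$$

Algorithm 1 makes three choices that should be noted.

- The kernel step size $\mu$ is a separate parameter, whereas Ghari & Shen (2020) tie it to $\eta$.
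- The projection enforces their assumption of bounded losses.
- The probability $q_{n,t}$ is exact, averaged over the graph and the node, as their analysis presupposes. For $J=1$ it equals $1-(1-(1-\eta_e)p_{n,t}-\eta_e/N)^M$.

### 3.2. Combination rules and their mean fields

A *Lipschitz rule* assigns to each nonempty set $S$ a probability vector $\omega^S$ on $S$. This vector depends only on the ratios of the weights in $S$, and is Lipschitz in their logarithms. Examples are (1), the plain average over $S$, and coefficients proportional to any fixed power of the weights.

For $X\in\mathbb R^N$, let $p_n(X)=e^{X_n}/\sum_me^{X_m}$, and write $X_t=\log w_t$. The *mean field* $\pi(X)$ of a rule is the expectation of $\omega^{S_t}$ when $w_t=e^X$ and $\eta_e=0$. It depends only on $p=p(X)$, so we also write $\pi(p)$.

The rule is *conservative* if $\pi=\nabla\Phi$ for some function $\Phi$ on $\mathbb R^N$. Equivalently, the circulation $\oint\langle\pi(\gamma),d\gamma\rangle$ vanishes on every closed polygon $\gamma$.

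Throughout, $\mathbb E_t$ denotes expectation given the rounds before $t$. Unless stated otherwise, positive constants $c,C$ depend only on $N,M,J$ and the rule, and may change between occurrences.

**Lemma 1.** *Let $0<\eta_e\le1/2$. For all $n$ and $t$,*
$$c(p_{n,t}+\eta_e)\le q_{n,t}\le C(p_{n,t}+\eta_e),\qquad \mathbb P_t(S_t=\{n\})\ge(p_{n,t}/2)^K.\tag{2}$$
*For a Lipschitz rule, the following also hold.*

*(i) The field $\pi$ is Lipschitz in $X$, $\pi_n\le Kp_n$, and $\|\mathbb E_t\omega_t-\pi(X_t)\|_1\le C\eta_e$.*

*(ii) The map $\pi(p)$ extends continuously to the closed simplex. On the face supported by $\mathcal A$, it is the mean field $\pi^{\mathcal A}$ of the sub-dictionary $\mathcal A$. Setting $p_n<1$ to zero and renormalizing changes $\pi$ by at most $2Kp_n$ in $\ell_1$ norm.*

*Proof.* See Appendix A.

## 4. Regret Analysis

The first result allows any convex combination in step 3, even the one that picks the worst sampled kernel in every round.

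**Theorem 2.** *Let $0<\eta\le\eta_e\le1/2$ and $\mu>0$. For arbitrary probability vectors $\omega_t$ supported on $S_t$,*
$$\mathcal R_T\le C\left[\frac1\eta+\frac1\mu+\frac{(\eta+\mu)T}{\eta_e}+\eta_eT+T\Big(\frac{\mu+1/T}{\eta^2\eta_e}\Big)^{1/4}\right],\tag{3}$$
*where $C$ depends only on $N,M,J$. For a conservative Lipschitz rule, the last term can be deleted, with $C$ then depending also on the rule.*

*Proof.* See Appendix B.

For instance, $\eta=T^{-1/5}$, $\eta_e=T^{-1/10}$ and $\mu=T^{-9/10}$ give $\mathcal R_T=O(T^{9/10})$ for every rule.

The converse uses the following assumptions.

**(a1)** The rates depend on $T$ so that $\eta_e\to0$, $\eta/\eta_e\to0$ and $\eta T\to\infty$.

**(a2)** The $ND$ frequency vectors are linearly independent.

**(a3)** The combination rule is Lipschitz and not conservative.

Assumption (a1) says that the three familiar terms $1/\eta$, $\eta T/\eta_e$ and $\eta_eT$ are sub-linear. Assumption (a2) holds almost surely for Gaussian kernels when $d\ge ND$.

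**Theorem 3.** *Under (a1)–(a3), if $\eta^2\eta_eT$ is bounded, then $\liminf_T\mathcal R_T/T>0$ for every sequence of step sizes $\mu\in[0,\eta\eta_e]$. Moreover, some sequence $\mu\in[0,\eta\eta_e]$ gives $\mathcal R_T=o(T)$ if and only if*
$$\eta^2\eta_eT\to\infty .$$

*Proof.* See Appendix C.

Take $\eta=T^{-1/2}$, $\eta_e=T^{-1/6}$ and $\mu=T^{-2/3}$. Each kernel learner then has sub-linear regret, and so does the full weighted average of the learners. Under (a2) and (a3), the subset prediction nevertheless has linear regret. Hence, at these rates, no sub-linear bound on its regret relative to the learners can hold regardless of how they are trained.

The factor $\eta_e$ in the threshold has the following informal explanation. Sampling noise helps by separating the weights, because the combination rule is irrelevant when one kernel dominates. However, the log-weight of a light kernel has variance of order $\eta^2/q_{n,t}$ per round, so its excursions away from the leader end quickly. Exploration caps this variance. The weights therefore remain comparable for about $1/(\eta^2\eta_e)$ rounds, far longer than the $1/\eta^2$ rounds suggested by independent noise.

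It remains to decide when OMKL-GF satisfies (a3).

**Theorem 4.** *For $N,M\ge2$ and $J\ge1$, rule (1) is conservative if and only if $N=2$ or $(N,M,J)=(3,3,1)$.*

*Proof.* See Appendix D.

Finally, the benefit of the noise disappears when the data can react to it.

**Theorem 5.** *Under (a1)–(a3), suppose that $\mu/\eta_e\to0$ and that the $t$-th sample may depend on $w_t$. Then some data strategy forces expected regret $\Omega(T)$ against a fixed comparator, whatever the size of $\eta^2\eta_eT$.*

*Proof.* See Appendix E.

**Comparison with Raker and Exp3.** Both algorithms have mean field $p(X)=\nabla\log\sum_ne^{X_n}$. This field is conservative, which explains why the threshold does not arise in their analyses.

## 5. Conclusion

For square loss and slowly updated kernels, under (a1) and (a2), a Lipschitz combination rule can attain sub-linear regret on fixed data in exactly two ways. Either its mean field is a gradient, or $\eta^2\eta_eT\to\infty$. Apart from two exceptional cases, the rule of OMKL-GF must rely on the second. We do not claim that the exponent $9/10$ is optimal. The threshold theorem does not cover $\mu>\eta\eta_e$, and in particular does not cover the original choice $\mu\asymp\eta$.

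## A. Proof of Lemma 1

Each draw equals $n$ with probability between $p_n/2$ and $p_n+\eta_e$. This gives the upper bound on $q_n$ and the bound on $\mathbb P_t(S_t=\{n\})$.

The first draw of node 1 is $n$ with probability at least $(p_n+\eta_e)/N$. Its second draw is a heaviest kernel with probability at least $1/N$. When both occur, $u_1/\sum_ju_j\ge1/K$, so node 1 is selected with probability at least $1/(2K)$. This proves (2).

Conditioning on the $K$ draws gives
$$\pi(p)=\sum_{i\in\{1,\dots,N\}^K}p_{i_1}\cdots p_{i_K}\sum_j\frac{u_j}{\sum_lu_l}\,\omega^{S^{(j)}}.\tag{4}$$
The inner sum is a probability vector supported on the drawn kernels. It depends only on the ratios of their weights and is Lipschitz in $X$. Hence $\pi$ is Lipschitz and $\pi_n\le Kp_n$. The procedures with and without exploration can be coupled to agree except with probability $(K+1)\eta_e$, which proves (i).

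Each term of (4) is continuous where its monomial is positive, and tends to zero where the monomial vanishes. This gives the extension and its values on faces. The draws before and after deleting kernel $n$ can be coupled to agree except with probability $Kp_n$, which proves (ii). ∎

## B. Proof of Theorem 2

We first show that two kernels rarely have both substantial weights and different losses. The proof is a discrete occupation-time argument, in the spirit of Tanaka's formula and the estimates of Krylov (1980). It compares two independent runs, so that the drift caused by the data nearly cancels.

**Lemma 6.** *Under the conditions of Theorem 2, for $n\ne m$,*
$$\sum_{t=1}^T\mathbb E\big[p_{n,t}\,p_{m,t}^K(L_{n,t}-L_{m,t})_+\big]\le CT\Big(\frac{\mu+1/T}{\eta^2\eta_e}\Big)^{1/4}.$$

*Proof.* Run an independent copy of the algorithm on the same data, and mark its variables with primes.

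Let $\mathbf o_t=\boldsymbol\theta_{n,t}-\boldsymbol\theta'_{n,t}$. The gradient estimates are unbiased, with second moments at most $C/\eta_e$ by (2). Since $\Pi$ is nonexpansive,
$$\mathbb E\|\mathbf o_{t+1}\|^2\le\mathbb E\|\mathbf o_t\|^2-4\mu\,\mathbb E(f_{n,t}-f'_{n,t})^2+C\mu^2/\eta_e .$$
As $\mathbf o_1=\mathbf 0$, summation gives $\sum_t\mathbb E(f_{n,t}-f'_{n,t})^2\le C\mu T/\eta_e$. The same holds for kernel $m$. The loss is 4-Lipschitz on $[-1,1]$, so $d_t=|L_{n,t}-L'_{n,t}|+|L_{m,t}-L'_{m,t}|$ satisfies
$$\sum_t\mathbb Ed_t\le CT\sqrt{\mu/\eta_e}.\tag{5}$$

Define $V_t=(X_{n,t}-X_{m,t})-(X'_{n,t}-X'_{m,t})$ and $\delta_t=V_{t+1}-V_t$. By (2) and $\eta\le\eta_e$,
$$|\delta_t|\le C,\qquad|\mathbb E_t\delta_t|\le\eta d_t,\qquad\mathbb E_t\delta_t^2\le C\eta^2/\eta_e .$$
Separating the martingale part of $V_t$ from its drift gives
$$\mathbb E|V_{T+1}|\le C\eta\sqrt{T/\eta_e}+\eta\sum_t\mathbb Ed_t.\tag{6}$$

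Write $G_t=(L_{n,t}-L_{m,t})_+$. The variable $\ell_{n,t}-\ell_{m,t}$ has conditional mean $L_{n,t}-L_{m,t}$, and is nonpositive when $S_t=\{m\}$. By (2) and the independence of the runs,
$$\mathbb E_t\delta_t^2\ge\eta^2\operatorname{Var}_t(\ell_{n,t}-\ell_{m,t})\ge c\eta^2p_{m,t}^KG_t^2 .$$

Let $\phi(v)=\log\cosh(v/2)$. Then $|\phi'|\le1/2$ and $\phi''(v)\ge e^{-|v|}/4$. Also $e^{-|V_t|}\ge p_{n,t}p_{m,t}p'_{n,t}p'_{m,t}$. Since $\delta_t$ is bounded, Taylor's theorem yields
$$\mathbb E_t\phi(V_{t+1})\ge\phi(V_t)-\eta d_t+c\eta^2\,p_{n,t}p_{m,t}^{K+1}G_t^2\,p'_{n,t}p'_{m,t}.$$
Take expectations, factor the last term by independence, and sum over $t$. From $\phi(V_1)=0$, $\phi(v)\le|v|$, (5) and (6),
$$\sum_t\mathbb E\big[p_{n,t}p_{m,t}^{K+1}G_t^2\big]\,\mathbb E\big[p_{n,t}p_{m,t}\big]\le CT\Big(\frac{\mu+1/T}{\eta^2\eta_e}\Big)^{1/2}.$$
Since $2K-1\ge K+1$, the Cauchy–Schwarz inequality shows that the $t$-th summand is at least $(\mathbb E[p_{n,t}p_{m,t}^KG_t])^2$. A second application, over $t$, proves the lemma. ∎

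We now prove the theorem. Projected gradient descent from $\mathbf 0$ with gradients $\mathbf g_t$ satisfies
$$\sum_t\langle\mathbf g_t,\boldsymbol\theta_t-\boldsymbol\theta\rangle\le\frac1{2\mu}+\frac\mu2\sum_t\|\mathbf g_t\|^2$$
for $\|\boldsymbol\theta\|\le1$ (Zinkevich, 2003). Unbiasedness and convexity give
$$\mathbb E\sum_tL_{n,t}\le\sum_t\mathcal L(\boldsymbol\theta^\top\mathbf z_n(\mathbf x_t),y_t)+\frac1{2\mu}+\frac{C\mu T}{\eta_e}.\tag{7}$$

The vector $v_t=p(KX_t)$ is exponential weights with rate $K\eta$ on the nonnegative losses $\ell_t$. Its regret on these losses is at most $\frac{\log N}{K\eta}+\frac{K\eta}2\sum_{t,m}v_{m,t}\ell_{m,t}^2$, by the usual argument with $e^{-a}\le1-a+a^2/2$. Thus, for every $n$,
$$\mathbb E\sum_t\langle v_t,L_t\rangle\le\mathbb E\sum_tL_{n,t}+\frac C\eta+\frac{C\eta T}{\eta_e}.\tag{8}$$

By convexity, $\mathcal L(\hat f_t,y_t)\le\max_{n\in S_t}L_{n,t}$. Using $v_{m,t}\le N^Kp_{m,t}^K$ and (2),
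$$\begin{aligned}\mathbb E_t\mathcal L(\hat f_t,y_t)-\langle v_t,L_t\rangle&\le\sum_{n,m}q_{n,t}v_{m,t}(L_{n,t}-L_{m,t})_+\\&\le C\eta_e+C\sum_{n\ne m}p_{n,t}p_{m,t}^K(L_{n,t}-L_{m,t})_+ .\end{aligned}$$
Together with Lemma 6, (7) and (8), this proves (3).

Suppose now that $\pi=\nabla\Phi$, with $\Phi(0)=0$. Since $\sum_n\pi_n=1$, we have $\Phi(X+a\mathbf 1)=\Phi(X)+a$. If $\max_nX_n=0$, move from $0$ to $X$ by lowering one coordinate at a time. While coordinate $n$ has value $s$, Lemma 1 gives $\pi_n\le Ke^s$. Integration shows that $|\Phi(X)-\max_nX_n|\le KN$ for every $X$.

Because $\pi$ is Lipschitz,
$$\Phi(X_{t+1})\le\Phi(X_t)-\eta\langle\pi(X_t),\ell_t\rangle+C\eta^2\|\ell_t\|^2 .$$
Summing and using $\Phi(X_{T+1})\ge X_{n,T+1}-KN$ gives (8) with $\pi(X_t)$ in place of $v_t$. Convexity and Lemma 1 give $\mathbb E_t\mathcal L(\hat f_t,y_t)\le\langle\pi(X_t),L_t\rangle+C\eta_e$. Adding (7) proves the second claim. ∎

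## C. Proof of Theorem 3

If $\eta^2\eta_eT\to\infty$, take $\mu=\eta\sqrt{\eta_e/T}$. Then $\mu T\to\infty$ and $\mu=o(\eta^2\eta_e)$. In particular $\mu\le\eta\eta_e$ for large $T$, and (3) is $o(T)$.

For the remaining claims, it suffices to prove linear regret along any sequence of horizons on which $\eta^2\eta_eT\le C_0$ and $\mu T$ is either bounded or divergent. We first find loops that work from a random starting point. We then realize them with kernel data, and show that the weights stay comparable long enough.

### C.1. Loops from a random starting point

**Lemma 7.** *Under (a3), for every $\delta\in(0,1/N]$ there are $c_\delta>0$ and a finite family of closed polygons in $\mathbb R^N$, each starting at $0$, with the following property. If a random vector $X$ satisfies $\mathbb P(\min_np_n(X)\ge\delta)\ge1/4$, then some member $\Gamma$ of the family satisfies*
$$\mathbb E\oint\langle\pi(X+\Gamma),d\Gamma\rangle\le-c_\delta .$$

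*Proof.* Choose a smallest set $\mathcal A$ for which $\pi^{\mathcal A}$ is not conservative. Let $\gamma$ be a closed polygon in $\mathbb R^{\mathcal A}$ with nonzero circulation, and define
$$F(X)=\oint\langle\pi^{\mathcal A}(X+\gamma),d\gamma\rangle .$$
This is a continuous function on the Euclidean space $E=\mathbb R^{\mathcal A}/\mathbb R\mathbf 1$, and $F(0)\neq0$.

Deleting the kernel with the smallest coordinate of $X$ leaves a conservative field. Lemma 1(ii) therefore gives $|F(X)|\le Ce^{-(\max X-\min X)}$. Hence $F$ decays exponentially on $E$, and its Fourier transform is real analytic and not identically zero.

Regard $\gamma$ as a polygon in $\mathbb R^N$. For a probability measure $\nu$ on the closed simplex and $b\in\mathbb R^N$, put
$$G(\nu,b)=\int\!\!\oint\langle\pi(p\circ e^{b+\gamma}),d\gamma\rangle\,\nu(dp),$$
where $\circ$ is the coordinatewise product followed by normalization. By Lemma 1(ii), $G(\cdot,b)$ is weakly continuous.

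We claim that $G(\nu,\cdot)\not\equiv0$ whenever $\nu$ gives positive mass to the interior. Suppose otherwise, and let $b_n\to-\infty$ for $n\notin\mathcal A$. There are three cases for the inner integral.

- If all coordinates of $p_{\mathcal A}$ are positive, it tends to $F(\log p_{\mathcal A}+b_{\mathcal A})$.
- If only some are positive, it tends to zero by the minimality of $\mathcal A$.
- If none is positive, it is identically zero.

Bounded convergence gives $\int F(X+b)\,\nu_{\mathcal A}(dX)=0$ for all $b\in E$, where $\nu_{\mathcal A}$ is a nonzero finite positive measure on $E$. The Fourier transform of $\nu_{\mathcal A}$ is nonzero near the origin. That of $F$ must therefore vanish near the origin, and by analyticity everywhere. This contradiction proves the claim.

The measures with $\nu(\min_np_n\ge\delta)\ge1/4$ form a weakly compact set. By the claim, it is covered by the open sets $\{\nu:|G(\nu,b)|>1/k\}$, with $b\in\mathbb R^N$ and $k\in\mathbb N$. Take a finite subcover. For each $b$ that occurs, form the two polygons that go straight from $0$ to $b+\gamma(0)$, traverse $b+\gamma$ in either direction, and return along the same segment. The integrals along the segment cancel, so these polygons have the required property. ∎

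### C.2. The warm-up phase

Let $\mathbf e_1=D^{-1/2}(1,\dots,1,0,\dots,0)^\top$ and $\mathbf e_2=D^{-1/2}(0,\dots,0,1,\dots,1)^\top$. By (a2), all the phases $\boldsymbol\psi_{n,i}^\top\mathbf x$ can be prescribed simultaneously. Hence any $N$ unit vectors in the plane of $\mathbf e_1,\mathbf e_2$ occur as $\mathbf z_1(\mathbf x),\dots,\mathbf z_N(\mathbf x)$ for some $\mathbf x$. All features and iterates below lie in this plane. Set
$$\boldsymbol\theta^*=\mathbf e_1/2,\qquad\mathbf h_{n,t}=\boldsymbol\theta_{n,t}-\boldsymbol\theta^*,\qquad\|\mathbf h_t\|^2=\sum_n\|\mathbf h_{n,t}\|^2 .$$

One elementary estimate is used twice. Let $r=p(Z)$, and let $Z$ change by $\xi$ with $\|\xi\|_\infty\le1$. Then $-\log r_n$ changes by $U-\xi_n$, where $U=\log\sum_mr_me^{\xi_m}$. Jensen's inequality and $e^a\le1+a+a^2$ for $|a|\le1$ give
$$0\le U-\langle r,\xi\rangle\le\sum_mr_m\xi_m^2,\qquad U^2\le4\sum_mr_m\xi_m^2.\tag{9}$$

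**Lemma 8.** *Assume (a1), (a2) and $\mu/\eta_e\to0$. Repeat the sample with $y=1$ and $\mathbf z_n=\mathbf e_1$ for all $n$. If $\mu T$ is bounded, this sequence has linear regret. If $\mu T\to\infty$, then after $T_0=\lceil(\log2)/(2\mu)\rceil=o(T)$ rounds,*
$$\mathbb E\|\mathbf h_{T_0+1}\|^2\le C\mu/\eta_e,\qquad\mathbb E[-\log p_{n,T_0+1}]\le C(1+\eta^2T_0).$$

*Proof.* For large $T$ we have $2\mu\chi_{n,t}\le1/2$. The projection is then inactive, and $\boldsymbol\theta_{n,t}=(1-\rho_{n,t})\mathbf e_1$, where
$$\rho_{n,1}=1,\qquad\rho_{n,t+1}=(1-2\mu\chi_{n,t})\rho_{n,t}.$$
It follows that $\mathbb E\rho_{n,t+1}=(1-2\mu)^t$ and $\operatorname{Var}\rho_{n,t+1}\le C\mu^2t/\eta_e$.

If $\mu T$ is bounded, the means stay bounded away from zero and the variances tend to zero uniformly. The loss in round $t$ is at least $\min_n\rho_{n,t}^2$, while $\boldsymbol\theta=\mathbf e_1$ has zero loss. The regret is therefore linear.

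If $\mu T\to\infty$, the bound on $\mathbf h$ follows from $(1-2\mu)^{T_0}=\frac12+O(\mu)$. For the weights, let $\tau_{n,t}=\sum_{s<t}\chi_{n,s}$. Along every sample path,
$$\rho_{n,t}^2-\rho_{n,t+1}^2=4\mu\ell_{n,t}(1-\mu\chi_{n,t}),\qquad\log\rho_{n,t}^2=-4\mu\tau_{n,t}\big(1+O(\mu/\eta_e)\big).$$
The second identity gives $\rho_{n,t}^2=e^{-4\mu\tau_{n,t}}+O(\mu/\eta_e)$, since $ae^{-a/2}$ is bounded for $a\ge0$. Summing the first then gives
$$X_{n,t}=-\eta\,\frac{1-e^{-4\mu\tau_{n,t}}}{4\mu}+O(\eta/\eta_e).$$
The fraction is increasing and 1-Lipschitz in $\tau_{n,t}$. Hence $X_{m,t}-X_{n,t}\le\eta(\tau_{n,t}-\tau_{m,t})_++C$. With $r_t=p(-\eta\tau_t)$, this implies $p_{n,t}\ge c\,r_{n,t}$.

Apply (9) with the centered increments $\xi_m=-\eta(\chi_{m,t}-1)$. They satisfy
$$\sum_mr_{m,t}\mathbb E_t\xi_m^2\le\eta^2\sum_m\frac{r_{m,t}}{q_{m,t}}\le C\eta^2 .$$
Thus $\mathbb E[-\log r_{n,T_0+1}]\le\log N+C\eta^2T_0$, which proves the lemma. ∎

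From now on $\mu T\to\infty$. We perform the warm-up, which changes the regret by $O(T_0)=o(T)$. We then normalize the weights to sum to one and restart the time index at $1$. The data will be random, and $\mathbb E_t$ also averages over the fresh sample.

### C.3. Data that steer the weights

For $\alpha\in[-\frac1{64},\frac1{64}]^N$, let $a_n=\frac14+8\alpha_n$ and $b_n=\sqrt{a_n/2-a_n^2}$. With independent uniform signs $\sigma_1,\sigma_2,\sigma_3$, define the distribution $P_\alpha$ by
$$y=\sigma_1/4,\qquad s_n=a_n\sigma_1+b_n\sigma_2,\qquad\mathbf z_n=s_n\mathbf e_1+\sigma_3\sqrt{1-s_n^2}\,\mathbf e_2 .$$
This is well defined because $s_n^2\le2(a_n^2+b_n^2)=a_n<1$.

In the basis $\mathbf e_1,\mathbf e_2$, the matrix $\Sigma_n=\mathbb E\mathbf z_n\mathbf z_n^\top$ equals $\operatorname{diag}(a_n/2,1-a_n/2)$, with eigenvalues in $[\frac1{16},1]$. Also $\mathbb E[y\mathbf z_n]=\Sigma_n\boldsymbol\theta^*$. If round $t$ uses $P_{\alpha_t}$, direct expansion gives
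$$\mathbb E_tL_{n,t}=\tfrac1{32}-\alpha_{n,t}+\mathbf h_{n,t}^\top\Sigma_n\mathbf h_{n,t}\ \ge\ \tfrac1{64}.\tag{10}$$
The gradient step satisfies $\mathbb E_t\|\mathbf h_{n,t+1}\|^2\le(1-\mu/4)\|\mathbf h_{n,t}\|^2+C\mu^2/\eta_e$. By Lemma 8, for all $t$,
$$\mathbb E\|\mathbf h_t\|^2\le C\mu/\eta_e.\tag{11}$$

The square loss obeys the identity
$$\mathcal L(\hat f_t,y_t)=\sum_n\omega_{n,t}L_{n,t}-\sum_n\omega_{n,t}(f_{n,t}-\hat f_t)^2 .$$
The last sum can only increase if $\hat f_t$ is replaced by $(\sigma_1+\sigma_2)/8$. It is therefore at most $C(\|\alpha_t\|_\infty^2+\|\mathbf h_t\|^2)$.

Let $\Delta_t$ be the conditional expected regret in round $t$ against $\boldsymbol\theta^*$ on kernel 1. Given the past, $\omega_t$ is independent of the sample. Lemma 1 and (10) yield
$$\Delta_t\ge\alpha_{1,t}-\langle\pi(X_t),\alpha_t\rangle-C\big(\|\alpha_t\|_\infty^2+\eta_e+\|\mathbf h_t\|^2\big).\tag{12}$$

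Fix positive constants $B,\Lambda,\varepsilon,\kappa$ with $\Lambda\varepsilon\le1/64$ and $\kappa\le1/2$. Let $H=\lceil1/(\varepsilon\eta)\rceil=o(T)$, and let $T_1$ be the largest multiple of $H$ not exceeding $\kappa T$. Divide the first $T_1$ rounds into blocks of length $H$.

Assign to each block a deterministic path $\Gamma:[0,1]\to\mathbb R^N$. In the maximum norm, it must be $\Lambda$-Lipschitz and bounded by $B$. It must also vanish at $0$ and on $[e^{-2B}/2,1]$. In round $k=0,\dots,H-1$ of the block, put $\Gamma_t=\Gamma(k/H)$, and draw an independent sample from $P_{\alpha_t}$ with
$$\alpha_t=(\Gamma_{t+1}-\Gamma_t)/\eta,\qquad\|\alpha_t\|_\infty\le\Lambda\varepsilon .$$
Call a round *idle* if $\Gamma_t=0$. At least half of each block is idle, and $\sum_{t\le T_1}e^{2\|\Gamma_t\|_\infty}\le2T_1$.

Define the deviation from the planned motion by
$$Z_t=X_t-\Gamma_t+\tfrac{\eta(t-1)}{32}\mathbf 1 .$$
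For large $T$, its increments $\xi_t$ satisfy $\|\xi_t\|_\infty\le1$. By (10),
$$|\mathbb E_t\xi_{n,t}|\le\eta\|\mathbf h_t\|^2,\qquad c\eta^2\Big(\frac1{q_{n,t}}-1\Big)\le\mathbb E_t\xi_{n,t}^2\le\frac{C\eta^2}{q_{n,t}}.\tag{13}$$
Since $\mu\le\eta\eta_e$, (11) gives $\mathbb E\|\mathbf h_t\|^2\le C\eta$. If $t$ lies in the block starting at $t_0$, separating drift and martingale parts gives
$$\mathbb E\|Z_t-Z_{t_0}\|\le C\eta\sqrt{H/\eta_e}+C\eta^2H=o(1),\tag{14}$$
uniformly over blocks and paths.

### C.4. The weights remain comparable

**Lemma 9.** *Suppose $\eta^2\eta_eT\le C_0$ and $\mu\le\eta\eta_e$. There are $\delta,\kappa>0$, independent of $B,\Lambda,\varepsilon$, with the following property. For all large $T$ and every assignment of paths, at least half of the blocks start with $\mathbb P(\min_np_{n,t_0}\ge\delta)\ge1/4$.*

*Proof.* No constant $c$ or $C$ in this proof depends on $B,\Lambda,\varepsilon$ or $\kappa$. Fix $n$, and let $r_t=p(Z_t)$ and $Y_t=-\log r_{n,t}$. We have $r_{m,t}\le e^{2\|\Gamma_t\|_\infty}p_{m,t}$, and $r_t=p_t$ in idle rounds. By (2), (9) and (13),
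$$|\mathbb E_t(Y_{t+1}-Y_t)|\le C\eta^2e^{2\|\Gamma_t\|_\infty}+C\eta\|\mathbf h_t\|^2 .$$
Summing and using Lemma 8 with $T_0\le T_1$, we obtain
$$\sum_{t\le T_1}\mathbb E|\mathbb E_t(Y_{t+1}-Y_t)|\le C\eta^2T_1,\qquad\max_{t\le T_1}\mathbb EY_t\le C(1+\eta^2T_1).\tag{15}$$
If $\eta^2T_1\le1$, Markov's inequality proves the claim for every block, provided $\delta$ is small enough. Assume therefore that $\eta^2T_1>1$.

In an idle round, $(U-\xi_n)^2\ge\xi_n^2/2-U^2$ combines with (2), (9) and (13) to give
$$\mathbb E_t(Y_{t+1}-Y_t)^2\ge\frac{c\eta^2}{r_{n,t}+\eta_e}-C\eta^2.\tag{16}$$

For $R\ge2$, let $g(y)=Re^{-y/R}$ on $y\ge0$. This function is convex, $|g'|\le1$, and $g''(Y_t)=r_{n,t}^{1/R}/R$. The increments of $Y_t$ are bounded, so $g''$ changes by at most a constant factor in one step. Moreover,
$$g(Y_{T_1+1})-g(Y_1)\le g(0)-g(Y_1)\le Y_1 .$$
Apply Taylor's theorem with (16) in idle rounds, and convexity in the other rounds. Summation and (15) give
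$$\sum_{t\text{ idle}}\mathbb E\left[\frac{r_{n,t}^{1/R}}{R\,(r_{n,t}+\eta_e)}\right]\le CT_1,\tag{17}$$
with $C$ independent of $R$.

Fix $Q\ge1$, and put $\delta_1=1/(4Q^2)$ and $R_1=1/(Q\eta_e)$. For large $T$ we have $R_1\ge2$. The event $r_{n,t}<\delta_1$ is covered by three cases.

- If $\eta_e\le r_{n,t}<\delta_1$, the integrand in (17) with $R=2$ is at least $Q/2$.
- If $e^{-R_1}\le r_{n,t}<\eta_e$, the integrand with $R=R_1$ is at least $Q/(2e)$.
- By (15), the event $r_{n,t}<e^{-R_1}$ has probability at most $C\eta^2T_1/R_1\le CQ\kappa C_0$.

A union bound over $n$ now gives
$$\sum_{t\text{ idle}}\mathbb P\big(\min_nr_{n,t}<\delta_1\big)\le CT_1\big(1/Q+Q\kappa C_0\big)\le T_1/8,$$
once $Q$ is chosen large and then $\kappa$ small.

Take $\delta\le\delta_1/2$. If a block starts with $\mathbb P(\min_np_{n,t_0}\ge\delta)<1/4$, then by (14) each of its rounds has $\mathbb P(\min_nr_{n,t}<\delta_1)\ge1/2$. Such a block contributes at least $H/4$ to the last sum. Hence there are at most $T_1/(2H)$ such blocks. ∎

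### C.5. Completion of the proof

Choose $\delta$ and $\kappa$ by Lemma 9, and take the polygons of Lemma 7. Let $B$ bound their norms. Parametrize each so that it is completed by time $e^{-2B}/2$, and let $\Lambda$ be a common Lipschitz constant.

Choose the paths block by block. The earlier choices determine the law of $X_{t_0}$. If this law satisfies the condition of Lemma 7, use the polygon supplied by that lemma. Otherwise use $\Gamma\equiv0$. After round $T_1$, use $\alpha_t=0$. These choices depend only on laws, so the data are independent of the algorithm's random draws.

In every block, $\sum_t\alpha_{1,t}=0$. Up to a multiple of $\mathbf 1$, we have $X_t=X_{t_0}+\Gamma_t+(Z_t-Z_{t_0})$. In a block that uses a polygon, the Lipschitz continuity of $\pi$ and (14) give
$$-\mathbb E\sum_t\langle\pi(X_t),\alpha_t\rangle=-\frac1\eta\Big(\mathbb E\oint\langle\pi(X_{t_0}+\Gamma),d\Gamma\rangle+o(1)\Big)\ge\frac{c_\delta-o(1)}\eta .$$
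By Lemma 9 there are at least $T_1/(2H)$ such blocks, and $1/(\eta H)\to\varepsilon$. By (11) and (12), the total expected regret is at least
$$\kappa T\big(c_\delta\varepsilon/2-C\Lambda^2\varepsilon^2\big)-o(T).$$
For a sufficiently small constant $\varepsilon$, this is $\Omega(T)$. Some fixed realization of the data has at least this expected regret, which proves Theorem 3. ∎

## D. Proof of Theorem 4

Let $d_n$ be the number of nodes adjacent to kernel $n$. For rule (1), the factors $u_j$ cancel in (4), leaving
$$\pi_n=\mathbb E\Big[\frac{d_nw_n}{\sum_md_mw_m}\Big].\tag{18}$$

**Conservative cases.** If $N=2$, then $\pi_1$ is a function of $X_1-X_2$, and $\Phi=X_2+\int_0^{X_1-X_2}\pi_1$ is a potential.

If $(N,M,J)=(3,3,1)$, summing over subsets of sizes one, two and three gives
$$\pi_n=3p_n^2-2p_n^3+6p_1p_2p_3\,p_n.\tag{19}$$
Write $W=\sum_nw_n$. Since $dX_n=d\log W+dp_n/p_n$ and $\sum_ndp_n=0$,
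$$\sum_n\pi_n\,dX_n=d\Big(\log W+\sum_n\big(\tfrac32p_n^2-\tfrac23p_n^3\big)\Big).$$

**A necessary condition.** By Lemma 1(ii), vanishing circulation passes to sub-dictionaries. It therefore suffices to rule out $N=3$ when $(M,J)\ne(3,1)$, and $N=4$ when $(M,J)=(3,1)$.

Let $\bar\pi$ be the mean field of the first $N-1$ kernels. Let $\pi^-$ be given by (18) for these kernels when one of the $K$ draws is omitted. Set $w_N=s$ and $\bar W=\sum_{n<N}w_n$. Separating the outcomes with zero, one, or several draws of kernel $N$ gives
$$\frac{\partial\pi_1}{\partial s}\Big|_{s=0}=\frac K{\bar W}(\pi_1^--\bar\pi_1).$$

On the other hand, $\pi_N$ is $s^2$ times a function that is smooth at $s=0$. Indeed, an outcome containing kernel $N$ and another kernel has one factor $s$ in its probability and one in its coefficient. The outcome containing only kernel $N$ has probability $(s/W)^K$, with $K\ge2$.

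A gradient field satisfies $s\,\partial\pi_1/\partial s=w_1\,\partial\pi_N/\partial w_1=O(s^2)$. Hence a conservative rule must satisfy $\pi_1^-\equiv\bar\pi_1$.

**The case $N=3$.** Give the two remaining kernels probabilities $(p,1-p)$, and let $p\to0$. Up to $O(p^3)$, the only outcomes that contribute are those in which exactly one draw, or every draw, equals 1. Thus
$$\bar\pi_1=(M+\mathbb 1\{K=2\})p^2+O(p^3).$$
The same count for $\pi_1^-$ gives three cases.

- If $K=2$, then $\pi^-_1=p\neq\bar\pi_1$.
- If $M\ge3$, the coefficient of $p^2$ is $M-1/J+\mathbb 1\{K=3\}$. It equals $M$ only for $(M,J)=(3,1)$.
- If $M=2$ and $J\ge2$, the coefficient is $2(J-1)/J+1/(J-1)$. It equals $2$ only for $J=2$.

For $M=J=2$, evaluate (18) at $p=1/3$. The degree ratios $1{:}0$, $1{:}1$, $2{:}1$ and $1{:}2$ give coefficients $1,\frac13,\frac12$ and $\frac15$. Therefore
$$\bar\pi_1=\frac{1+\frac{24}3+\frac82+\frac{32}5}{81}=\frac{97}{405},\qquad\pi_1^-=\frac{1+\frac63+\frac42+\frac85}{27}=\frac{99}{405}.$$

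**The case $N=4$, $(M,J)=(3,1)$.** Let $p_1=p\to0$ and $p_2=p_3$. By (19), $\bar\pi_1\sim\frac92p^2$. With only two draws,
$$\pi_1^-=p^2+\sum_{m=2,3}\frac{2p^2p_m}{p+p_m}\sim5p^2 .$$
The necessary condition thus fails in every remaining case. ∎

## E. Proof of Theorem 5

Passing to subsequences and using Lemma 8, we may assume that $\mu T\to\infty$, and we perform the warm-up. By (a3), there is a closed $\Lambda$-Lipschitz polygon $\Gamma$ starting at $0$ with circulation $-c_0<0$. Repeat it in blocks of length $H=\lceil1/(\varepsilon\eta)\rceil$, and define $\Gamma_t$ and $Z_t$ as in Appendix C.3.

Let $\varphi(z)=\sqrt{1+z^2}$ and $(\Lambda+1)\varepsilon\le1/64$. Draw the $t$-th sample from $P_{\alpha_t}$, where
$$\alpha_{n,t}=\frac{\Gamma_{n,t+1}-\Gamma_{n,t}}\eta-\varepsilon\varphi'(Z_{n,t}).$$
Relations (10)–(12) remain valid, because $\alpha_t$ is determined by the past. Since $|\varphi'|\le1$ and $0\le\varphi''\le1$,
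$$\mathbb E\varphi(Z_{n,t+1})\le\mathbb E\varphi(Z_{n,t})-\eta\varepsilon\,\mathbb E\varphi'(Z_{n,t})^2+C\eta(\eta+\mu)/\eta_e .$$
Lemma 8 gives $\mathbb E\varphi(Z_{n,1})\le C(1+\eta^2T_0)=o(\eta T)$. Summation therefore yields $\sum_t\mathbb E\varphi'(Z_{n,t})^2=o(T)$, and hence $\sum_t\mathbb E\min\{1,\|Z_t\|\}=o(T)$.

In the linear terms of (12), we may thus replace $\pi(X_t)$ by $\pi(\Gamma_t)$ and $\alpha_t$ by $(\Gamma_{t+1}-\Gamma_t)/\eta$, at total cost $o(T)$. Each complete block then contributes $(c_0+o(1))/\eta$. The expected regret against $\boldsymbol\theta^*$ on kernel 1 is at least
$$T\big(c_0\varepsilon-C(\Lambda+1)^2\varepsilon^2-o(1)\big),$$
which is $\Omega(T)$ for a sufficiently small constant $\varepsilon$. ∎
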